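# Memorization by Monotone Networks: A Dimension Threshold and Lower Bounds for All Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep ReLU networks can memorize $n$ well-separated points with about $\sqrt n$ parameters. We ask whether networks that are monotone by construction can achieve any such saving on monotone data. A negative answer was known for threshold activations. We answer the question for arbitrary depth and arbitrary nondecreasing activations, which may even be fitted to the data.

The answer changes when the input dimension $d$ passes $\log n$. For $d=o(\log n)$, $n^{o(1)}$ weights always suffice. For $d=\omega(\log n)$, some binary data sets need $n^{1-o(1)}$ weights just to reach 60% training accuracy. The lower bound holds for all monotone real circuits. It gives a monotone function of $d$ variables that needs size $2^{\Omega(d)}$, whereas the earlier bounds known to us are $2^{d^\gamma}$ with $\gamma<1$. We also show that for $n^{\Omega(1)}\le d\le n$ the optimal number of neurons is $\Theta(n)$, and that sigmoids attain it. The lower bounds treat each neuron as a monotone set function and track which non-containments it separates.

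## 1 Introduction

A data set of distinct points $x_1,\dots,x_n\in\mathbb R^d$ with real labels $y_i$ is *monotone* if $x_i\le x_j$ (coordinatewise) implies $y_i\le y_j$. The usual way to guarantee a monotone predictor for such data is to combine nonnegative weights with nondecreasing activations. Examples include min-max networks [26], networks that mix convex and concave activations [23], and monotone Kolmogorov–Arnold networks [19]. This paper studies how large these networks must be to fit their training data.

**Monotone networks and circuits.** A *monotone network* is a feedforward network, with skip connections allowed, in which each neuron computes
$$\sigma\Big(\sum_j\phi_j(g_j)\Big).\tag{1}$$
Here the $g_j$ are inputs or earlier neurons, and $\sigma,\phi_j:\mathbb R\to\mathbb R$ are arbitrary nondecreasing functions, chosen separately for each neuron. The number of *weights* is the number of edges. Ordinary neurons have $\phi_j(t)=w_jt$ with $w_j\ge0$. Subdividing each edge converts any monotone network to ordinary neurons and at most doubles the number of weights.

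A *monotone real circuit* [20] has gates that are arbitrary monotone functions $\mathbb R^2\to\mathbb R$. A monotone network with $s$ weights is such a circuit with at most $s$ gates.

**Motivation.** Unconstrained networks memorize very efficiently. For points in general position and binary labels, about $n/d$ neurons suffice [4]. For well-separated points, deep ReLU networks need only $\tilde O(\sqrt n+d)$ parameters [27].

Mikulincer and Reichman [17] showed that monotone *threshold* networks obtain neither saving. A chain with $n$ distinct labels forces $\Omega(n)$ first-layer units, and their construction uses $(d+2)n$ neurons. Their lower bound relies on units having only two output values. It does not apply to the continuous activations used in practice, which can pass many bits through one neuron. This leaves open whether the obstacle is the threshold activation or monotonicity itself.

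**Related works.** Sarangi, Sverdlov, Dym and De [24] study monotone and separating set functions. They judge a monotone function $F$ by the pairs $S\not\subseteq T$ for which it certifies non-containment through $F(S)>F(T)$. They also bound how many scalar functions are needed to separate all pairs. They do not study network size or memorization. We track a similar notion of separation at every neuron of a network.

Lower bounds for monotone real circuits go back to Pudlák [20] and Haken and Cook [11]; see also [9, 13]. All such bounds that we know of have the form $2^{d^\gamma}$ with $\gamma<1$, which is $n^{o(1)}$ when $d=O(\log n)$. Applebaum et al. [2] showed that $1.5^{d+o(d)}$ gates suffice for every monotone Boolean function. They proved near-exponential lower bounds for a restricted class of circuits and left the general case open. Appendix A credits the techniques that we use.

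**Summary of our goal.** We address three questions. **(1)** Can some choice of depth and activations let monotone networks memorize with polynomially fewer than $n$ weights? **(2)** How does the answer depend on the dimension? **(3)** Does it change if we count only neurons?

### 1.1 Main Results

**A threshold at logarithmic dimension.** With freely chosen activations, $n^{o(1)}$ weights suffice when $d=o(\log n)$, and $n^{1-o(1)}$ are necessary when $d=\omega(\log n)$.

**Exponential lower bounds.** Some monotone Boolean function of $d$ variables requires monotone real circuits of size $2^{\Omega(d)}$. This is optimal up to the constant in the exponent.

**Neurons.** For $n^\gamma\le d\le n$, the worst case requires $\Omega_\gamma(n)$ neurons, whatever their activations and fan-in. Conversely, $d+2n$ sigmoid neurons always suffice.

**Summary of contributions.** The main new tool is a rounding lemma. It says that a scalar monotone function needs only a few distinct values to retain nearly all of its power to separate sparse sets from dense sets. This makes a counting argument possible even though each activation may store unboundedly many bits.

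## 2 Characterization of the number of weights

**Notation.** We write $[k]=\{1,\dots,k\}$, and $\log$ is base 2. A function $g$ *separates* a pair $(a,b)$ if $g(a)>g(b)$. For binary labels, the *accuracy* of $f$ is the largest fraction of the data labelled correctly by $\mathbf 1[f\ge\theta]$, over all $\theta$. Let $W(n,d)$ be the least $s$ such that every monotone data set of at most $n$ points in $\mathbb R^d$ is interpolated by a monotone network with at most $s$ weights.

**Proofs.** The main text gives sketches. Complete proofs are in Appendix B.

### 2.1 Prologue: Relation to separability

A monotone function can separate $(a,b)$ only if $a\not\le b$. The $d$ input coordinates jointly separate all such pairs. The output of an interpolating network must separate, by itself, every pair in which $a$ has the larger label. Each gate in between obeys a simple rule:

> If a monotone gate separates a pair, then one of its two inputs separates that pair.

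One might hope to prove a lower bound by comparing the number of labellings with the number of small circuits. The following example, due to Rosenbloom [22], shows why this fails.

**Example 1.** Suppose that the points lie in $\{0,1\}^d$ and all have the same number of ones. The two monotone forms $\sum_c2^cx_c$ and $\sum_c(2^d-2^c)x_c$ list the points in opposite orders, so together they separate every pair of distinct points. One further gate can then assign arbitrary labels. Thus $O(d)$ gates can memorize exponentially many points.

### 2.2 Existence of small networks: dimension below $\log n$

In low dimension a similar saving is available on all monotone data.

**Theorem 2 (Upper bounds).** For $n\ge2$ and $d\ge1$,
$$W(n,d)\le n(d+1)\qquad\text{and}\qquad W(n,d)=O\left(\binom{d+\lceil\log n\rceil}{d}\right).$$

**Proof sketch.** For the second bound, split the data at the median of one coordinate. One subnetwork handles both halves, because the integer part of each value can record which half contains the input. Comparisons between the halves involve one coordinate fewer. This gives Pascal's recurrence.

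### 2.3 Non-existence of small networks: dimension above $\log n$

**Theorem 3 (Lower bound).** There is an absolute constant $c>0$ with the following property. Let $n$ be even and $2^{130}\log n\le d\le n$. Then there is a monotone data set of $n$ points in $\{0,1\}^d$, half labelled 0 and half labelled 1, on which every monotone real circuit with accuracy at least $3/5$ has at least
$$\frac{c}{\log n}\; n^{\,1-\frac{50}{\log(d/\log n)}}$$
gates. The same bound holds for the number of weights of a monotone network.

**Proof sketch.** The positive points are random concatenations of one-hot vectors, and the negative points are complements of such vectors.

Sort all possible points by the value of a gate, and cut the list into blocks that each contain a fixed number of disjoint pairs $a\le b$. The order intervals $[a,b]$ from different blocks are disjoint in the cube. We show that the intervals from one block cover a large part of the cube, so there are few blocks. After discarding the matched points, the gate can be replaced by a function with about one value per block.

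A gate whose inputs have few values has a short description. Every small circuit therefore classifies correctly only inside one of a few fixed sets, each containing at most 55% of the possible points. With high probability, none of these sets contains 60% of a random sample.

Theorems 2 and 3 together locate the threshold.

**Corollary 4.** If $d=o(\log n)$, then $W(n,d)=n^{o(1)}$. If $d=\omega(\log n)$, then $W(n,d)\ge n^{1-o(1)}$. If in addition $d=n^{o(1)}$, then $W(n,d)=n^{1\pm o(1)}$.

### 2.4 Non-existence of small networks: monotone superpositions

Kolmogorov [14] showed that every continuous function on $[0,1]^d$ is a superposition of $O(d^2)$ univariate functions and additions. Requiring monotone components makes the cost fully exponential, even at constant accuracy.

**Corollary 5.** For all large $d$ there is a monotone $f:[0,1]^d\to[0,1]$ that is 1-Lipschitz in the maximum norm, is Boolean on $\{0,1\}^d$, and has the following property. Every monotone real circuit or monotone network $g$ with $|g-f|<1/2$ on $\{0,1\}^d$ has $2^{\Omega(d)}$ gates or weights, respectively.

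## 3 Relaxing the cost: counting only neurons

A network with $\sqrt n$ neurons can have about $n$ weights, so Theorem 3 leaves room for a saving in neurons. In polynomial dimension there is none.

**Theorem 6 (Neurons).** For every $\gamma\in(0,1]$ there is $c_\gamma>0$ such that the following holds for all large even $n$ and all $d\ge n^\gamma$. There is a monotone data set of $n$ points in $\{0,1\}^d$ with binary labels on which every monotone network with accuracy 1 has at least $c_\gamma n$ neurons.

**Proof idea.** At each neuron we discard a bounded number of points. For every remaining point, all separations by that neuron are then witnessed by a bounded set of its coordinates. An averaging argument makes this step independent of the fan-in. The output neuron cannot have such witnesses unless a constant fraction of the points has been discarded.

A standard activation matches this bound for $d\le n$.

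**Proposition 7.** Every monotone data set of $n$ points in $\mathbb R^d$ can be fitted to arbitrary precision by a network with nonnegative weights, three hidden layers of logistic sigmoids, a linear output, and fewer than $d+2n$ neurons.

**Summary.** Table 1 collects the worst-case costs.

| Dimension | Resource | Lower bound | Upper bound |
|---|---|---|---|
| $d=o(\log n)$ | weights | | $n^{o(1)}$ |
| $d=\rho\log n$, with $\rho$ a large constant | weights | $n^{1-O(1/\log\rho)}$ | $O(n\log n)$ |
| $\omega(\log n)\le d\le n^{o(1)}$ | weights | $n^{1-o(1)}$ | $n^{1+o(1)}$ |
| $n^\gamma\le d\le n$ | neurons | $\Omega_\gamma(n)$ | $3n$, with sigmoids |

*Table 1: The cost of memorizing $n$ monotone data points. The lower bounds hold at every depth and for all nondecreasing activations.*

## 4 Conclusion and Future Work

Above logarithmic dimension, no choice of depth or activations gives monotone networks the polynomial saving in weights that unconstrained ReLU networks have. Below logarithmic dimension, suitable activations do. Two natural next steps are to find the exact exponent when $d=\Theta(\log n)$ and to determine the dependence of $W(n,d)$ on $d$ in polynomial dimension.

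## 5 Limitations

- The hard data sets are adversarial, with sparse positive points and dense negative points. They are obtained by sampling, so Corollary 5 does not give an explicit function. The constants are very large and have not been optimized.
- The networks in Theorem 2 store the data in their activations. That theorem shows where an activation-independent lower bound must stop. It is not a compression method.
- The lower bounds do not cover networks that use negative weights and are certified to be monotone by other means.

# Appendix

## A Further discussion of related work

The set of pairs separated by a gate is known in circuit complexity as a triangle [9, 12]. Simplifying gates one at a time while discarding a few inputs is Razborov's approximation method [21], adapted to real gates in [11, 13, 20]. Theorem 6 follows that method and adds an averaging step, in the style of the discriminator lemma [10], to handle unbounded fan-in. Theorem 3 instead bounds the *number of values* of each simplified gate and then counts. The counting step has the form of a container theorem [3, 25].

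Lemma 8 is a truncated version of the spread lemma [1, 8], proved with the minimal fragments of Park and Pham [18]. We claim no novelty for it. Spread families were applied to monotone Boolean circuits in [7]. Lemma 9 uses McDiarmid's coupling [16]. The disjointness argument in Lemma 10 is the one behind Bollobás-type set-pair inequalities [6], and the lemma is similar in spirit to decision list compression [15].

Theorem 2 uses multidimensional divide-and-conquer [5] and is close to the simulation of many-input real gates by binary ones in [12]. Extending a monotone function by a maximum over dominated points is classical, and is also the last step of the universality proof in [24].

## B Proofs

### B.1 Upper bounds

A nondecreasing function on a finite subset of $\mathbb R$ extends to a nondecreasing function on $\mathbb R$. It therefore suffices to define activations on the values that occur on the data.

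In particular, the maximum of $r$ nodes is a single neuron of the form (1). If the possible values are $v_1<v_2<\cdots$, take $\phi(v_i)=(r+1)^i$. The sum lies in $[(r+1)^i,(r+1)^{i+1})$ exactly when the maximum is $v_i$. For the minimum, take $\phi(v_i)=-(r+1)^{-i}$.

**Proof of Theorem 2.** For each data point $x_i$, a neuron with $d$ threshold edge functions can output $y_i$ when $x\ge x_i$ and the smallest label otherwise. The maximum of these neurons interpolates the data with $n(d+1)$ weights.

For the second bound, let $X$ be the set of points, and rescale the labels into $[0,1/2]$. The last activation will undo the rescaling.

We first remove ties. Choose a positive vector $w$ such that $\langle w,\cdot\rangle$ is injective on $X$, and replace each coordinate $x_c$ by $x_c+\eta\langle w,x\rangle$. For small $\eta>0$, this preserves the partial order on $X$ and makes every coordinate injective on $X$. It costs $3d$ weights.

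*Claim.* Suppose that $h:X\to\mathbb Z$ has been computed and that each level set of $h$ has at most $2^\ell$ points. Let $y:X\to[0,1/2]$ satisfy $y(z)\le y(x)$ whenever $h(z)=h(x)$ and $z_c\le x_c$ for all $c\le j$. Then $h+y$ can be computed with at most $T(\ell,j)=9\binom{\ell+j}{j}-8$ further weights.

If $\ell=0$ or $j=0$, then $y$ is constant on level sets. So $h+y$ is a nondecreasing function of $h$, and one weight suffices.

Otherwise, split each level set by coordinate $j$ into a lower part and an upper part, each of size at most $2^{\ell-1}$. Let $e$ be the indicator of the upper parts. For large $\Lambda$, the value $2h+e$ is a nondecreasing function of $\Lambda h+x_j$, so it costs two weights. By induction we compute $2h+e+y$ with $T(\ell-1,j)$ further weights. Both
$$\mathrm{lo}=h+ey\qquad\text{and}\qquad \mathrm{hi}=h+\max(e,y)$$
are nondecreasing functions of $2h+e+y$, so they cost one weight each.

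Next define
$$y'(x)=\max\big(\{0\}\cup\{y(z): z\in X,\ h(z)=h(x),\ e(z)=0,\ z_c\le x_c\text{ for all }c<j\}\big).$$
This function satisfies the hypothesis with $j-1$ in place of $j$, so $h+y'$ costs $T(\ell,j-1)$ weights. If $e(x)=0$, then taking $z=x$ gives $y'(x)\ge y(x)$. If $e(x)=1$, then every admissible $z$ also has $z_j<x_j$, so $y'(x)\le y(x)$. In both cases
$$h+y=\max\big(\mathrm{lo},\min(\mathrm{hi},h+y')\big),$$
which costs four more weights. The total is $T(\ell-1,j)+T(\ell,j-1)+8=T(\ell,j)$, proving the claim.

Apply the claim with $h=0$, $\ell=\lceil\log n\rceil$ and $j=d$. ∎

**Proof of Proposition 7.** Sort the points by label, breaking ties by coordinate sum. Then $x_i\le x_l$ implies $i\le l$. Let $\sigma$ be the logistic function, so that $e^t/2\le\sigma(t)\le e^t$ for $t\le0$. Let $\beta$ be an upper bound on all coordinates of the data.

The first layer computes $u_c(x)=\sigma(\Lambda(x[c]-\beta))$, where $x[c]$ is the $c$-th coordinate of $x$. Put
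$$S_l(x)=\sum_{c=1}^d\frac{u_c(x)}{u_c(x_l)}.$$
If $x_i\le x_l$, then $S_l(x_i)\le d$. Otherwise some coordinate of $x_i$ exceeds that of $x_l$ by an amount $\Delta>0$, and $S_l(x_i)\ge e^{\Lambda\Delta}/2$. Fix $\Lambda$ so that this is at least $d+2$ for all such pairs.

For $l<n$, the second and third layers compute
$$v_l=\sigma\big(\Lambda'(S_l-d-1)\big),\qquad w_l=\sigma\big(\Lambda'(v_1+\dots+v_l-l+\tfrac12)\big).$$
As $\Lambda'\to\infty$, we have $v_l(x_i)\to\mathbf 1[x_i\not\le x_l]$, and hence $w_l(x_i)\to\mathbf 1[i>l]$. The output $y_1+\sum_{l<n}(y_{l+1}-y_l)w_l$ therefore tends to $y_i$ at $x_i$. The network has $d+2n-1$ neurons. ∎

### B.2 The rounding lemma

A *$p$-random set* includes each element of a finite ground set independently with probability $p$. A nonempty family $\mathcal H$ of sets is *$\kappa$-spread* if every set $T$ is contained in at most $\kappa^{-|T|}|\mathcal H|$ of its members.

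**Lemma 8.** Let $t\ge1$ be an integer. Let $\mathcal H$ be a $\kappa$-spread family of sets of size at most $w$, where $\kappa\ge256t$. Then a $\frac12$-random set contains a member of $\mathcal H$ with probability at least $\frac12\,4^{-w/2^t}$.

*Proof.* Put $p=1/(4t)$ and $w_i=w/2^i$. Let $V_1,\dots,V_t$ be independent $p$-random sets. Starting from $\mathcal H_0=\mathcal H$, we define families $\mathcal H_i$ of sets of size at most $w_i$.

For $S\in\mathcal H_{i-1}$, its *fragment* is a smallest set of the form $S'\setminus V_i$, where $S'\in\mathcal H_{i-1}$ and $S'\subseteq S\cup V_i$. Ties are broken by a fixed rule. The fragment is a subset of $S$. Let $\mathcal U_i$ be the set of fragments of size greater than $w_i$, and let $\mathcal H_i$ be the set of remaining fragments.

Condition on $\mathcal H_{i-1}$. Consider a pair $(V,T)$ such that $T\in\mathcal U_i$ when $V_i=V$, and say that $T$ is the fragment of $S$. Put $Z=V\cup T$. Since $T$ and $V$ are disjoint,
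$$\Pr[V_i=V]\,p^{|T|}\le\Pr[V_i=Z].$$

The set $Z$ contains a member of $\mathcal H_{i-1}$. Fix one such member $S_Z$, depending only on $Z$. Then $S_Z\subseteq S\cup V$ and $S_Z\setminus V\subseteq T$, so minimality gives $T=S_Z\setminus V\subseteq S_Z$. Since $V=Z\setminus T$, each $Z$ arises from at most $2^{w_{i-1}}$ pairs. Hence $\mathbb E\sum_{T\in\mathcal U_i}p^{|T|}\le2^{w_{i-1}}$. Using $\kappa p\ge64$ and $|T|>w_{i-1}/2$, we obtain
$$\mathbb E\sum_{T\in\mathcal U_i}\kappa^{-|T|}\le 2^{w_{i-1}}\,8^{-w_{i-1}}=4^{-w_{i-1}}.$$
If $w_{i-1}<1$, then $\mathcal U_i$ is empty. Summing over $i$ therefore gives an expectation of at most $4^{-1}+4^{-2}+4^{-4}+\dots<1/2$.

If $\mathcal H_t$ is empty, then every member of $\mathcal H$ contains a member of some $\mathcal U_i$. Spreadness then forces $\sum_i\sum_{T\in\mathcal U_i}\kappa^{-|T|}\ge1$. By Markov's inequality, $\mathcal H_t$ is nonempty with probability at least $1/2$.

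In that event, some member of $\mathcal H$ has at most $w_t$ elements outside $V_1\cup\dots\cup V_t$. An independent $\frac14$-random set $V_0$ contains these elements with probability at least $4^{-w_t}$. Finally, $V_0\cup\dots\cup V_t$ is $p'$-random for some $p'\le1/2$. ∎

**The hard domain.** Fix integers $q\ge2^{64}$ and $k\ge1$, and index $kq$ coordinates by $[k]\times[q]$. For $u\in[q]^k$, let $a(u)$ be the indicator vector of $\{(i,u_i):i\in[k]\}$, and let $b(u)=\mathbf 1-a(u)$. Then
$$a(u)\le b(v)\iff u_i\ne v_i\text{ for all }i.\tag{2}$$

Let $A$ and $B$ be the sets of all $a(u)$ and all $b(u)$, respectively. Put
$$P=A\cup B,\qquad Q=|A|=|B|=q^k,\qquad \delta=\frac4{\log q}\le\frac1{16},\qquad K=2\cdot16^{k/q^2}.$$
From now on, $a$ denotes a point of $A$ and $b$ a point of $B$. The only comparabilities between distinct points of $P$ have the form $a\le b$. A *matching* is a set of such comparable pairs in which no point occurs twice.

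**Lemma 9.** For every matching $(a_1,b_1),\dots,(a_r,b_r)$ with $r\ge1$, a uniformly random $z\in\{0,1\}^{kq}$ satisfies
$$\Pr[a_i\le z\le b_i\text{ for some }i]\ge K^{-1}(r/Q)^\delta.$$

*Proof.* A *literal* is a condition $z_c=0$ or $z_c=1$. The condition $a_i\le z\le b_i$ is a set $S_i$ of $2k$ literals on distinct coordinates. For a set $T$ of literals, let $N(T)$ be the number of indices $i$ with $T\subseteq S_i$.

At least half the literals of $T$ have the same sign. At most $Qq^{-j}$ points of $A$ have $j$ prescribed ones, and at most $Qq^{-j}$ points of $B$ have $j$ prescribed zeros. Since the pairs form a matching, $N(T)\le Qq^{-|T|/2}$.

Choose $T_0$ to maximize $N(T)q^{|T|/4}$. Comparison with $T=\emptyset$ gives $r\le Qq^{-|T_0|/4}$, so
$$2^{-|T_0|}\ge(r/Q)^\delta.$$
By maximality, $\mathcal H=\{S_i\setminus T_0:T_0\subseteq S_i\}$ is $q^{1/4}$-spread. Take $t=\lceil2\log q\rceil$, which satisfies $q^{1/4}\ge256t$ because $q\ge2^{64}$. By Lemma 8 with $w=2k$, a $\frac12$-random set of literals contains a member of $\mathcal H$ with probability at least $1/K$.

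Now change the sampling rule one coordinate at a time, so that exactly one of the two literals of that coordinate is chosen, uniformly. This cannot decrease the probability of containing a member of $\mathcal H$. To see why, condition on all other coordinates, and suppose that success is not already guaranteed. No member uses both literals of the coordinate, so success means choosing at least one literal from a fixed set of 0, 1 or 2 literals. The respective probabilities are $0,\frac12,\frac34$ before the change and $0,\frac12,1$ after it.

Thus a uniform $z$ satisfies a member of $\mathcal H$ with probability at least $1/K$. The members of $\mathcal H$ involve no coordinate of $T_0$, so $z$ independently satisfies $T_0$ with probability $2^{-|T_0|}$. ∎

**Lemma 10 (Rounding).** Let $1/Q\le\varepsilon\le1$ and $M=\lceil2K\varepsilon^{-\delta}\rceil$. For every monotone $g:P\to\mathbb R$ there are a monotone $\tilde g:P\to\{0,\dots,M-1\}$ and a set $D\subseteq P$ with $|D|\le4\varepsilon MQ$ such that
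$$g(a)>g(b)\ \Longrightarrow\ \tilde g(a)>\tilde g(b)\qquad\text{for all }a\in A\setminus D,\ b\in B\setminus D.$$

*Proof.* List $P$ in increasing order of $g$, placing points of $A$ first in ties. Then $a\le b$ implies that $a$ precedes $b$, while $g(a)>g(b)$ implies that $b$ precedes $a$.

Put $r=\lceil\varepsilon Q\rceil\le2\varepsilon Q$. Cut the list greedily into $J$ consecutive blocks, ending a block as soon as it contains a matching of size $r$. Adding one point increases the maximum matching size by at most one. So every block has maximum matching size at most $r$, with equality except possibly in the last block. Fix a maximum matching in each block, and let $D$ be the set of all matched points.

Suppose that $(a,b)$ is matched in one block and $(a',b')$ in a later block. No $z$ satisfies both $a\le z\le b$ and $a'\le z\le b'$, because that would give $a'\le b$ although $b$ precedes $a'$. The events in Lemma 9 are therefore disjoint for different blocks, and $J-1\le K\varepsilon^{-\delta}$. Since $K\ge2$, it follows that $J+1\le M$ and $|D|\le2rJ\le4\varepsilon MQ$.

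For unmatched points in block $j\in[J]$, set $\tilde g(a)=j$ and $\tilde g(b)=j-1$. For matched points, set $\tilde g(a)=0$ and $\tilde g(b)=J$. Then $\tilde g(a)>\tilde g(b)$ exactly when both points are unmatched and the block of $a$ is no earlier than the block of $b$. This proves the stated implication.

It also proves monotonicity, because no such pair has $a\le b$. If the blocks differ, then $b$ precedes $a$. If they coincide, a comparable pair would enlarge a maximum matching. ∎

### B.3 Lower bounds on weights

**Lemma 11 (Containers).** Let $\varepsilon$ and $M$ be as in Lemma 10, and let $s\ge1$ be an integer with $4\varepsilon Ms\le1/10$. There is a family $\mathcal C$ of subsets of $P$, each of size at most $1.1Q$, with
$$|\mathcal C|\le(M+1)\Big[(s+kq)^2(2M^2)^{2M^2}\Big]^s$$
and the following property. For every monotone real circuit $f$ with at most $s$ gates and every $\theta$, some member of $\mathcal C$ contains
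$$\{a\in A:f(a)\ge\theta\}\cup\{b\in B:f(b)<\theta\}.\tag{3}$$

*Proof.* Fix in advance one outcome of Lemma 10 for each monotone function on $P$. By adding copying gates, we may assume that the circuit has exactly $s$ gates and that the output comes last.

We process the gates in order and maintain a growing set $E$ of discarded points. Each processed node $g$ receives a monotone function $g^*:P\to\{0,\dots,M-1\}$ such that
$$g(a)>g(b)\ \Longrightarrow\ g^*(a)>g^*(b)\qquad\text{whenever }a,b\notin E.\tag{4}$$
Initially $E=\emptyset$, and $g^*=g$ for each input coordinate.

*Processing a gate.* Let $g$ have inputs $g_1$ and $g_2$. The *type* of $x\in P$ consists of its side, $A$ or $B$, and the pair $(g_1^*(x),g_2^*(x))$. There are $2M^2$ possible types.

To each type on side $A$, assign the maximum of $g$ over the points of that type outside $E$, or $-\infty$ if there are none. To each type on side $B$, assign the corresponding minimum, or $+\infty$ if there are none. Replace these values by their ranks in $[2M^2]$, giving equal values equal ranks. Let $h(x)$ be the rank assigned to the type of $x$.

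If $a,b\notin E$ and $g(a)>g(b)$, then $h(a)>h(b)$ by construction.

Moreover, $h$ is monotone on all of $P$. Suppose that $h(a)>h(b)$. Then there are $a',b'\notin E$, of the same types as $a$ and $b$, with $g(a')>g(b')$. Since the gate is monotone, one of its inputs $g_i$ separates $(a',b')$. By (4), so does $g_i^*$. The types agree, so $g_i^*$ also separates $(a,b)$. Since $g_i^*$ is monotone, $a\not\le b$.

Apply the fixed outcome of Lemma 10 to $h$. Set $g^*=\tilde h$ and add the resulting set $D$ to $E$. This preserves (4).

*Counting.* For each gate, record the indices of its two inputs and its table of ranks. By induction along the circuit, this record determines every $h$, every $g^*$ and the final set $E$. The number of possible records is at most $[(s+kq)^2(2M^2)^{2M^2}]^s$. Also, $|E|\le4\varepsilon MQs\le0.1Q$.

*The container.* The output $f$ separates every pair $(a,b)$ from the set (3). By (4), there is $\ell\in\{0,\dots,M\}$ such that (3) is contained in
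$$E\cup\{a:f^*(a)\ge\ell\}\cup\{b:f^*(b)<\ell\}.\tag{5}$$
Indeed, take $\ell$ to be the least value of $f^*$ on the points $a\notin E$ in (3), or $M$ if there are none. The set (5) depends only on the record and on $\ell$.

Let $u+1$ denote the cyclic shift of every symbol of $u$. By (2), the $Q$ pairs $(a(u),b(u+1))$ form a matching that covers $P$. Since $f^*$ is monotone, each pair contributes at most one point to the last two sets in (5). Hence (5) has size at most $1.1Q$. ∎

**Proof of Theorem 3.** Put $\rho=d/\log n\ge2^{130}$, and set
$$q=\Big\lfloor\sqrt{d/(3\ln n)}\Big\rfloor,\qquad k=\lceil2q\ln n\rceil,\qquad \varepsilon=n^{-2}.$$
Then $q\ge\sqrt\rho/2\ge2^{64}$ and $kq\le3q^2\ln n\le d\le n$. Also $\log q\ge0.48\log\rho$, so $6\delta\le50/\log\rho$.

We pad the points of $P$ with zeros to dimension $d$. Constant inputs can be absorbed into the gates, so it suffices to consider circuits on $kq$ inputs.

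Draw $n/2$ points from $A$ with label 1 and $n/2$ points from $B$ with label 0, independently and uniformly. By (2), a given positive point lies below a given negative point with probability $(1-1/q)^k\le n^{-2}$. So the labels fail to be monotone with probability at most $1/4$. Since $Q\ge n^2$, a repeated point also occurs with probability at most $1/4$.

Next we check the hypotheses of Lemma 11. We have $\varepsilon\ge1/Q$ and
$$K\le2\cdot16^{3\ln n/q}\le2n^{9/q}\le2n^\delta,\qquad\text{so}\qquad M\le5n^{3\delta}.$$
For $1\le s\le n$, it follows that $4\varepsilon Ms\le20n^{-13/16}\le1/10$, since $n\ge2^{130}$. Lemma 11 gives a family $\mathcal C$, independent of the sample, with
$$\ln|\mathcal C|\le C_1\,s\,n^{6\delta}\log n$$
for an absolute constant $C_1\ge1$.

A fixed member of $\mathcal C$ contains at most $0.55n$ sample points in expectation. By Hoeffding's inequality, it contains at least $0.6n$ with probability at most $e^{-n/200}$.

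Take $c=1/(400C_1)$ and $s=\lfloor c\,n^{1-6\delta}/\log n\rfloor$. If $s=0$ the size bound is trivial. Otherwise, the probability that some member of $\mathcal C$ contains at least $0.6n$ sample points is at most $e^{-n/400}<1/4$.

With positive probability, then, the sample is a monotone data set of distinct points on which no circuit with at most $s$ gates has accuracy $3/5$ or more. Since $6\delta\le50/\log\rho$, the theorem follows. ∎

**Proof of Corollary 4.** Put $\ell=\lceil\log n\rceil$. If $d=o(\ell)$, then
$$\binom{d+\ell}{d}\le\Big(\frac{e(d+\ell)}{d}\Big)^d=2^{o(\ell)}.$$
The lower bound follows from Theorem 3, because $W$ is nondecreasing in both arguments. The last statement uses $W(n,d)\le n(d+1)$. ∎

**Proof of Corollary 5.** Let $n$ be the largest even integer with $2^{130}\log n\le d$. Then $n=2^{\Theta(d)}$, so $n\ge d$ for large $d$. Take the data set from Theorem 3 and put
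$$f(x)=\max_{a\text{ positive}}\ \min_{c:\,a_c=1}x_c.$$
This function is monotone, 1-Lipschitz and Boolean on the cube, and it interpolates the data. Any $g$ as in the statement has accuracy 1. Its size is therefore at least $c\,n^{1-50/130}/\log n=2^{\Omega(d)}$. ∎

### B.4 Lower bound on neurons

**Proof of Theorem 6.** Put $q=\lfloor n^{\gamma/3}\rfloor$, $k=\lceil2q\ln n\rceil$ and $r=\lceil7/\gamma\rceil$. For large $n$ we have $kq\le n^\gamma$ and $q^r\ge n^2$.

Sample and pad the data as in the proof of Theorem 3. With probability at least $1/2$, the points are distinct and the labels are monotone. The *support* of a positive point is its set of ones. The *support* of a negative point is its set of zeros among the $kq$ coordinates. With probability $1-o(1)$, the following hold on each side:

1. Every set of $r$ coordinates is contained in at most $r$ supports.
2. Every coordinate lies in at most $n/(8r)$ supports.

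Property 1 fails with probability at most $2n^rn^{r+1}q^{-r(r+1)}\le2/n$. Property 2 follows from Hoeffding's inequality and a union bound, since $q\to\infty$. Fix a sample with all these properties.

*Flowers.* A nonempty family of points from one side is a *flower with kernel $Y$* if $|Y|\le r$, every support in the family contains $Y$, and every other coordinate lies in at most a $1/(3r)$ fraction of these supports.

Every family of at least $L=r(3r)^r$ points from one side contains a flower. To find one, start with $Y=\emptyset$. While some coordinate outside $Y$ lies in more than a $1/(3r)$ fraction of the current supports, add it to $Y$ and keep only the points whose supports contain it. After $r$ steps, more than $r$ supports would share $r$ coordinates. By property 1, the process stops earlier.

*Invariant.* We process the neurons in order, discarding fewer than $L$ points per side at each neuron. For each processed node $g$ and each surviving point $x$, we keep a subset $Y_g(x)$ of the support of $x$, of size at most $r$, such that
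$$g(a)>g(b)\ \Longrightarrow\ Y_g(a)\cap Y_g(b)\ne\emptyset\tag{6}$$
for all surviving positive points $a$ and negative points $b$. For an input coordinate $c$, take the intersection of the support with $\{c\}$.

*Inductive step.* Let $g=\sigma(\sum_j\phi_j(g_j))$, and consider flowers of currently surviving points. Keep a positive point if it minimizes $g$ within some flower. Keep a negative point if it maximizes $g$ within some flower. In either case let $Y_g(x)$ be the kernel of such a flower.

The points not kept contain no flower, since an extreme point of that flower would have been kept. So fewer than $L$ are discarded on each side.

Suppose that (6) fails for kept points $a$ and $b$, with flowers $F,G$ and disjoint kernels $Y,Z$. Then $g$ separates every pair in $F\times G$. Let $F'$ consist of the points of $F$ whose supports avoid $Z$, and let $G'$ consist of the points of $G$ whose supports avoid $Y$. Each family loses at most a third of its points. Thus every coordinate outside $Y$ lies in at most a $1/(2r)$ fraction of the supports in $F'$, and the same holds for coordinates outside $Z$ and the family $G'$.

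The sum $\sum_j\phi_j(g_j)$ is larger at every point of $F'$ than at every point of $G'$. Hence some term $\phi_j(g_j)$ has a larger mean on $F'$ than on $G'$. So for some $\theta$, the event $\phi_j(g_j)\ge\theta$ is more frequent in $F'$ than in $G'$. Put
$$F''=\{a'\in F':\phi_j(g_j(a'))\ge\theta\},\qquad G''=\{b'\in G':\phi_j(g_j(b'))<\theta\}.$$
Then
$$\frac{|F''|}{|F'|}+\frac{|G''|}{|G'|}>1.\tag{7}$$
In particular, both sets are nonempty, and $g_j$ separates every pair in $F''\times G''$.

Fix $b'\in G''$. By (6) for $g_j$, the set $Y_{g_j}(b')$ meets every support in $F''$. It has at most $r$ elements and avoids $Y$, so $|F''|\le|F'|/2$. Symmetrically, $|G''|\le|G'|/2$. This contradicts (7) and proves the invariant.

*Conclusion.* Suppose that a network $f$ with accuracy 1 has at most $n/(4L)$ neurons. Then at least $n/4$ points survive on each side. For any surviving positive point $a$, the set $Y_f(a)$ meets the supports of all surviving negative points. By property 2 it meets at most $n/8$ of them, a contradiction. The theorem holds with $c_\gamma=1/(4L)$. ∎
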